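# Measuring the Path from a Baseline Policy to the Safe Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that must satisfy a cost constraint while staying within a growing divergence radius of a baseline policy. As the radius grows, the best admissible policy traces a path, and we ask how long this path is in the metric that governs trust-region steps. Without the cost constraint, the worst-case length is the square root of the number of state-action pairs, up to logarithms. A single cost constraint can make it exponential in the number of states, even with two actions, a uniform baseline and a fixed discount factor. This requires transition or initial probabilities of very high precision: otherwise the length is polynomial for all rewards and costs. The same separation holds for the number of exact trust-region steps needed to reach the optimum.

## 1. Introduction

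A baseline policy can spare a reinforcement learner much of its search, even if it is suboptimal or unsafe. The SPACE algorithm of Yang et al. (2021) uses a baseline by projecting onto two sets: the policies of cost at most $h_C$, and the policies within divergence $h_D$ of the baseline. The radius $h_D$ starts small and grows. The learner therefore pursues a moving target, the best safe policy within the current radius. We call the curve traced by this target the *adaptation path*.

How long is this path? The learner moves by trust-region steps, so the relevant length is the Fisher length. Convergence guarantees describe where the path ends, but not how far the policy wanders on the way. Since the path solves a convex problem, one might expect an extra linear constraint to matter little. We show that it can change the length exponentially.

Our contributions, for $n$ states, $m$ actions and a uniform baseline, are as follows.

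**(1)** Without a cost constraint, the worst-case length is $\tilde\Theta(\sqrt{nm})$. The upper bound does not depend on the rewards or transitions, and the horizon enters only through a logarithm.

**(2)** With one cost constraint, the worst-case length is $m^{\Theta(n)}$ at every fixed discount factor. It is polynomial whenever the dynamics have polynomial bit size.

**(3)** Yang et al. suggest rerunning their method with the learned policy as the new baseline. With radius $\delta$ and no constraint, $\tilde O(nm+\sqrt{nm/\delta})$ exact reruns reach an optimal policy. With one constraint the worst case is $\Theta(1/\delta)$, already with two actions and $O(\log(1/\delta))$ states.

## 2. Related Work

**Safe RL with baseline policies.** CPO (Achiam et al., 2017), PCPO (Yang et al., 2020) and SPACE take trust-region steps subject to linearized constraints. Their analyses address single updates and convergence to stationary points. We study the whole curve of targets.

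**Regularization paths.** The divergence used by SPACE is a convex function of the occupancy measure (Neu et al., 2017). Without a cost constraint, Müller & Cayci (2024) identify the regularization path with the natural policy gradient flow and find its exponential convergence rate. Weed (2018) treats entropic penalties in linear programs. These rates depend on suboptimality gaps, whereas our upper bounds hold uniformly over rewards. Sharon & Kuhnle (2026) bound the Fisher length of natural gradient trajectories for a KL objective. Those trajectories are straight in expectation coordinates, and ours are not.

**Long central paths.** Allamigeon et al. (2014), building on Bezem et al. (2008), construct log-barrier paths with exponential total curvature. A recent preprint (arXiv:2612.34243) obtains exponential interior-point lower bounds for MDPs with discount close to one. We borrow from this line of work the idea of generating a self-similar staircase from minima and sums. Section 5 explains why length requires a different staircase. Our bound in terms of the dynamics alone is in the spirit of Vavasis & Ye (1996). Vertex gaps are also used to count interior-point steps by Dadush et al. (2026).

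**Optimization over balls.** Exact reruns are a KL version of the ball-proximal method (Carmon et al., 2020; Gruntkowska et al., 2025). Theorem 5.4(a) is the termination argument of the latter paper. Richtárik & Li (2026) sharpen the Euclidean rates and show that the dimension-free termination bound is tight. Our lower bound needs only logarithmically many states and one constraint. Square-root step counts also appear in the annealing schedules of Štefankovič et al. (2009).

## 3. Problem Formulation

Consider a constrained MDP with $n$ states and at most $m\ge2$ actions per state. It has kernel $T$, initial distribution $\rho$, discount $\gamma\in(0,1)$, reward $R$ and cost $C$. Unreachable states are discarded.

Let $d^\pi$ be the normalized discounted state distribution, and let $\mu^\pi(s,a)=d^\pi(s)\pi(a|s)$. These occupancy measures form a polytope, defined by the flow equations, whose vertices are deterministic policies (Altman, 1999). We identify policies with the same occupancy. Set

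$$J_R(\pi)=\langle\mu^\pi,R\rangle,\qquad J_C(\pi)=\langle\mu^\pi,C\rangle,\qquad D(\pi\|\pi')=\sum_s d^\pi(s)\,D_{\rm KL}(\pi(s)\|\pi'(s)).$$

For the baseline $\pi_B$, write $J_D(\pi)=D(\pi\|\pi_B)$. These are the objectives of Yang et al. multiplied by $1-\gamma$.

A policy is *safe* if $J_C\le h_C$, and *optimal* if it maximizes $J_R$ among safe policies. Let $\Delta(\pi)$ be the optimal reward minus $J_R(\pi)$. The problem is *unconstrained* if every policy is safe.

**Assumption 1.** (1.1) For some $L\ge1$, $\pi_B(a|s)\ge e^{-L}$ for all $(s,a)$. (1.2) Some policy has $J_C<h_C$.

Let $h_{\min}$ and $h_{\max}\le L$ be the minima of $J_D$ over safe policies and over optimal policies, respectively. The adaptation path is

$$\pi[h]=\arg\max\{J_R(\pi):J_C(\pi)\le h_C,\ J_D(\pi)\le h\},\qquad h_{\min}\le h\le h_{\max}.$$

Put $\langle f,g\rangle_\pi=\sum_{s,a}\mu^\pi fg$. The length of the path is

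$$\mathrm{Len}=\int\|\partial_t\log\pi\|_\pi\,dt .$$

This is the metric given by the Fisher matrix in SPACE.

We also count steps of size $\delta\in(0,1)$ in two ways.

- A *$\delta$-schedule* is a sequence $h_{\min}=h^0<\dots<h^K=h_{\max}$ with $D(\pi[h^{i+1}]\|\pi[h^i])\le\delta$. Let $K_{\rm sch}$ be the least possible $K$.
- *Reruns* start from $\pi^0=\pi[h_{\min}]$. Then $\pi^{i+1}$ maximizes $J_R$ over safe policies with $D(\pi\|\pi^i)\le\delta$. Let $K_{\rm re}$ be the first $i$ for which $\pi^i$ is optimal.

## 4. The Adaptation Path

We first reparametrize the path by a weight on the reward. The following lemma collects standard consequences of duality.

**Lemma 4.1 (Structure of the Path).** *For each $\eta\ge0$, a unique safe policy $\pi_\eta$ maximizes $\eta J_R-J_D$. It has full support and is continuous and piecewise analytic in $\eta$. The radius $h(\eta)=J_D(\pi_\eta)$ is nondecreasing, $h(0)=h_{\min}$, and $\pi_\eta=\pi[h(\eta)]\to\pi[h_{\max}]$ as $\eta\to\infty$.*

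*There is a multiplier $\nu(\eta)\ge0$, which vanishes unless $J_C(\pi_\eta)=h_C$, such that every policy $\pi$ satisfies*

$$D(\pi\|\pi_\eta)=J_D(\pi)-h(\eta)-\eta\big(J_R(\pi)-J_R(\pi_\eta)\big)+\nu(\eta)\big(J_C(\pi)-h_C\big).\tag{1}$$

*With $t=\log\eta$, on each analytic piece,*

$$\|\partial_t\log\pi_\eta\|_{\pi_\eta}^2=\frac{dh}{dt}=\eta\,\frac{dJ_R}{dt}.\tag{2}$$

*Proof.* See Section A. ∎

**Remarks.** By (2) and Cauchy–Schwarz, an interval of $t$ of width $w$ on which $h$ rises by $u$ contributes length at most $\sqrt{wu}$. A long path must therefore spread the growth of its radius over many orders of magnitude of $\eta$. The next lemma locates these scales.

For $H\ge1$, call a finite set $\mathcal G\subset(0,\infty)$ an *$H$-gap set* if it has the following property. Whenever $0<\alpha<\beta$ and $\mathcal G\cap(\alpha,\beta)=\emptyset$, every safe $\pi$ admits a safe $\pi'$ with

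$$\Delta(\pi')\le\alpha,\qquad \mathrm{TV}(\mu^\pi,\mu^{\pi'})\le H\Delta(\pi)/\beta .$$

**Lemma 4.2 (Counting Scales).** *Let $\mathcal G$ be an $H$-gap set, and suppose that $M\ge1$ unit intervals cover $\{-\log g:g\in\mathcal G\}$. Then*

$$\mathrm{Len}\le\Psi(M,H):=1+\sqrt{12\,M\,h_{\max}\log(20MHL)} .$$

*Proof.* The radius is almost constant away from these intervals. See Section B. ∎

## 5. A Theoretical Analysis of the Length

**Theorem 5.1 (Upper Bounds).**

*(a) Every unconstrained problem has $\mathrm{Len}\le\Psi\big(nm,\frac1{1-\gamma}\big)$. For all $n,m,\gamma$, some unconstrained problem with a uniform baseline has $\mathrm{Len}\ge\frac12\sqrt{nm}$.*

*(b) Every problem has $\mathrm{Len}\le\Psi(nm^{n+1},1)$.*

*(c) Suppose that all entries of $\rho$ and $\gamma T$ are multiples of $1/q$ for an integer $q\ge2$. Then $\mathrm{Len}\le\Psi(M,1)$ with $M=O((nm)^7\log q)$, for arbitrary real $R$, $C$ and $h_C$.*

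*Proof.* See Section C. ∎

Our main result shows that the exponential in (b) is necessary.

**Theorem 5.2 (Exponential Length with One Constraint).** *Let $m\ge2$, $k\ge0$ and $\gamma\in(0,1)$. There is a problem with $4k+5$ states, at most $m$ actions per state, a uniform baseline and $h_{\max}\le1$ such that:*

*(a) At $2m^k$ increasing radii, the probability of one action at one state is alternately at most $1/4$ and at least $3/4$.*

*(b) $\mathrm{Len}\ge\sqrt{(1-\gamma)m^k/50}$.*

*(c) The path lies on $J_C=h_C$ and solves the projected natural gradient flow*

$$\partial_\eta\log\pi=A_R^\pi-\left(\frac{\langle A_R^\pi,A_C^\pi\rangle_\pi}{\|A_C^\pi\|_\pi^2}\right)^{+}A_C^\pi ,\tag{3}$$

*where $A_R^\pi$ and $A_C^\pi$ are the reward and cost advantages.*

*With one more state, (a) and (b) also hold for a uniform baseline that is safe.*

*Proof.* See Section D. ∎

The horizon cannot be dropped from Theorem 5.1(a), because an extremely long horizon can imitate a constraint.

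**Proposition 5.3 (Long Horizons).** *For all $m\ge2$ and $k\ge0$, there are $\gamma<1$ and an unconstrained problem with $4k+5$ states, at most $m$ actions per state and a uniform baseline such that $\mathrm{Len}\ge m^{k/2}/20$.*

*Proof.* See Section E. ∎

**Theorem 5.4 (Number of Steps).** *Let $K$ be either $K_{\rm sch}$ or $K_{\rm re}$.*

*(a) Always, $K\le h_{\max}/\delta+1$.*

*(b) In an unconstrained problem,*

$$K\le2nm+1+\sqrt{\frac{6nm\,h_{\max}}{\delta}\log\frac{5L^2}{(1-\gamma)^2\delta}} .$$

*(c) For each $\delta<1/200$, some problem with $O(\log(1/\delta))$ states, $m=2$, $\gamma=1/2$, a uniform baseline and $h_{\max}\le1$ has $K\ge1/(200\delta)$.*

*Proof.* See Section F. ∎

Four observations help to interpret these results.

**(1)** For tabular softmax policies, (3) is the direction of SPACE's KL-projection update at the cost boundary when the divergence projection is inactive. The long path is thus also an orbit of that update direction.

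**(2)** The endpoints of the path are always close. Along the segment $(1-u)\mu^{\pi[h_{\min}]}+u\mu^{\pi[h_{\max}]}$, the policy is safe and the reward is nondecreasing. By the chain rule and monotonicity of Fisher information, the squared speed is at most $1/(u(1-u))$. So this segment has length below $3.2$.

**(3)** Deleting the constraint from the instance in Theorem 5.4(c) lowers the count to $O(\delta^{-1/2}\log(1/\delta))$. With the constraint, no $\delta$-schedule improves on raising $h_D$ by $\delta$ at every step, up to a constant factor.

**(4)** Exponential length occurs only at very high accuracy. If $R\in[0,1]$, then $h(\eta)-h(0)\le\eta$ and $\Delta(\pi_\eta)\le L/\eta$. By (2), an $\epsilon$-optimal policy is reached within length $3+\sqrt{L\log(L/\epsilon)}$ for $\epsilon<1$. This parallels a Euclidean bound of Richtárik & Li (2026).

**Comparison to Allamigeon et al. (2014).** Their staircase has equal steps on a logarithmic scale, so its actual heights grow geometrically. That suffices for curvature, which counts a turn however small it is. In our setting, a step that takes a fraction $u$ of the total height yields length of order $\sqrt u$, and geometric heights would give a bounded sum. We need exponentially many steps of *equal height* at widely separated scales. Lemma D.1 builds two such staircases that cross each other exponentially often. The cost constraint then holds one of their inputs between $1$ and $2$ while the other sweeps through all the scales.

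## 6. Conclusion

We bounded the length of the path from a baseline policy to the safe optimum. At a fixed discount, one cost constraint changes its worst case from $\tilde\Theta(\sqrt{nm})$ to $m^{\Theta(n)}$.

The results concern exact, tabular optimization. They give no lower bound for methods that leave the path, or for sampled implementations of SPACE. The constant in the exponent also remains open: our bounds place it between $1/8$ and $1/2$.

---

# Supplementary Material

**Outline.** Sections A and B prove the two lemmas, and Section C proves the upper bounds. Sections D and E construct the long paths. Section F counts steps.

## A. Proof of the Structure of the Path in Lemma 4.1

For real $\eta,\nu$, let $v$ be the fixed point of the $\gamma$-contraction

$$v(s)=\log\sum_a\pi_B(a|s)\exp\big((\eta R-\nu C+\gamma Tv)(s,a)\big).$$

Define the policy $\pi_{\eta,\nu}$ by

$$\log(\pi_{\eta,\nu}/\pi_B)=\eta R-\nu C+\gamma Tv-v.\tag{4}$$

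The fixed-point equation has invertible Jacobian $I-\gamma T_\pi$, so $v$ is analytic in $(\eta,\nu)$. Differentiating it gives the Bellman equations for $R$ and $-C$. Hence $\partial_\eta\log\pi=A_R^\pi$ and $\partial_\nu\log\pi=-A_C^\pi$. By the policy gradient theorem, the derivative of $J_R$ along a curve is $\langle(\log\pi)',A_R^\pi\rangle_\pi$, and likewise for $J_C$.

**The multiplier.** In an unconstrained problem, set $\nu(\eta)=0$. Otherwise $\min J_C<h_C<\max J_C$, so $A_C^\pi\ne0$ and $\partial_\nu J_C=-\|A_C^\pi\|_\pi^2<0$. By (4) and the flow equations,

$$D(\pi\|\pi_{\eta,\nu})=J_D(\pi)-\eta J_R(\pi)+\nu J_C(\pi)+(1-\gamma)\langle\rho,v\rangle.\tag{5}$$

Thus $\pi_{\eta,\nu}$ maximizes $\eta J_R-\nu J_C-J_D$. Its cost therefore tends to $\min J_C$ as $\nu\to\infty$, and to $\max J_C$ as $\nu\to-\infty$. So a unique analytic function $\tilde\nu(\eta)$ solves $J_C=h_C$. Set $\nu=\max(0,\tilde\nu)$ and $\pi_\eta=\pi_{\eta,\nu(\eta)}$.

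Subtracting from (5) its value at $\pi_\eta$ gives (1). By (1), $\pi_\eta$ is the unique safe maximizer of $\eta J_R-J_D$. It follows that $\pi_\eta=\pi[h(\eta)]$ and $h(0)=h_{\min}$.

**The speed.** Let primes denote derivatives in $\eta$. On each piece, either $\nu\equiv0$ or $J_C\equiv h_C$. Since $(\log\pi_\eta)'=A_R-\nu'A_C$,

$$\|(\log\pi_\eta)'\|^2=J_R'-\nu'J_C'=J_R',\qquad h'=\langle\mu',\log(\pi_\eta/\pi_B)\rangle=\eta J_R'-\nu J_C'=\eta J_R'.$$

This proves (2) and shows that $h$ is nondecreasing.

**The limit.** Let $\pi^*$ be optimal with $J_D(\pi^*)=h_{\max}$. Comparing $\pi_\eta$ with $\pi^*$ gives

$$h(\eta)+\eta\Delta(\pi_\eta)\le h_{\max}\le L.\tag{6}$$

So every limit point of $\mu^{\pi_\eta}$ is optimal, and $h(\eta)\to h_{\max}$. By (1), $D(\pi^*\|\pi_\eta)\le h_{\max}-h(\eta)\to0$. Hence $\mu^{\pi_\eta}\to\mu^{\pi^*}$, which also shows that $\pi^*$ is unique. ∎

## B. Proof of Counting Scales in Lemma 4.2

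**Continuity of $J_D$.** We use the argument of Alicki & Fannes (2004) and Winter (2016). Extend $J_D$ to all distributions on pairs by

$$J_D(\mu)=\langle\mu,\log(1/\pi_B)\rangle-\mathrm{Ent}_\mu(a|s).$$

This function is convex, with values in $[0,L]$. At a mixture, it falls below the average of its values by at most the entropy of the mixing weights.

Let $\epsilon=\mathrm{TV}(\mu,\mu')$. Apply these two facts to the two sides of

$$\frac{\mu+(\mu'-\mu)^+}{1+\epsilon}=\frac{\mu'+(\mu-\mu')^+}{1+\epsilon}.$$

Using $\log(1+x)\le\sqrt x$, we obtain

$$J_D(\mu')-J_D(\mu)\le\epsilon L+\log(1+\epsilon)+\epsilon\log(1+1/\epsilon)\le(L+2)\sqrt\epsilon.\tag{7}$$

**The radius between scales.** Let $E$ be the union of the $M$ intervals. Suppose that $[t,t']$ is at distance at least $w>0$ from $E$, and put $\eta=e^t$ and $\eta'=e^{t'}$. Then $\mathcal G$ misses $(\alpha,\beta)=(e^{-w}/\eta',\,e^w/\eta)$.

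Apply the gap property to $\pi_\eta$. By (6), it gives a safe $\pi'$ with $\Delta(\pi')\le\alpha$ at total variation distance at most $HLe^{-w}$. The maximizing property of $\pi_{\eta'}$ gives $h(\eta')\le J_D(\pi')+\eta'\alpha$. By (7),

$$h(\eta')-h(\eta)\le e^{-w}+(L+2)\sqrt{HL}\,e^{-w/2}\le4H^2L^2e^{-w/2}.\tag{8}$$

**Summation.** Take $w=4\log(20MHL)$. The $w$-neighborhood of $E$ has measure at most $3wM$. By (2), it contributes length at most $\sqrt{3wMh_{\max}}$.

For each integer $j\ge0$, the points whose distance from $E$ lies in $[w+j,w+j+1]$ form at most $2M$ intervals of width at most one. By (2) and (8), these contribute in total at most

$$\sum_{j\ge0}2M\cdot2HL\,e^{-(w+j)/4}\le20MHL\,e^{-w/4}=1.\qquad∎$$

## C. Proof of the Upper Bounds in Theorem 5.1

**(a)** Let $g(s,a)=V_R^*(s)-Q_R^*(s,a)\ge0$, so that $\Delta(\pi)=\langle\mu^\pi,g\rangle$. We claim that the positive values of $g$ form a $\frac1{1-\gamma}$-gap set.

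Suppose that none of them lies in $(\alpha,\beta)$, and call a pair *bad* if $g\ge\beta$. Let $\pi'$ follow $\pi$, but replace each bad action by an optimal one. Then $\Delta(\pi')\le\alpha$. Couple the two trajectories until the first bad action. This gives

$$\mathrm{TV}(\mu^\pi,\mu^{\pi'})\le(1-\gamma)\sum_{j\ge0}\gamma^j\sum_{i\le j}\Pr{}_\pi(\text{bad at time }i)=\frac{\mu^\pi(\text{bad})}{1-\gamma}\le\frac{\Delta(\pi)}{(1-\gamma)\beta}.$$

Lemma 4.2 now applies with $M=nm$.

For the lower bound, take $n$ absorbing states and uniform $\rho$. Number the pairs $i=1,\dots,nm$, and give pair $i$ reward $-\Lambda^{-i}$. Then $\pi_\eta\propto e^{\eta R}$ at each state. Let $\Lambda\to\infty$.

Suppose that $i$ is not the last pair at its state. As $\eta$ runs through $[\Lambda^{i-1/2},\Lambda^{i+1/2}]$, its probability $x$ falls from at least $1/m-o(1)$ to $o(1)$. The speed is at least $2n^{-1/2}|\partial_t\sqrt x|$. Hence

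$$\mathrm{Len}\ge\frac{2n(m-1)}{\sqrt{nm}}-o(1)\ge\sqrt{nm}-o(1).$$

**(b)** The positive values of $\Delta$ at the vertices of the safe polytope form a $1$-gap set. To see this, write $\mu^\pi$ as a convex combination of vertices, and replace those with $\Delta\ge\beta$ by an optimal vertex. Their total weight is at most $\Delta(\pi)/\beta$.

Consider a vertex that visits $n'$ states. The constraint columns on its support are linearly independent, and they meet only $n'$ flow equations and the cost row. So the vertex either is deterministic, or uses one extra pair and has $J_C=h_C$. In both cases its support determines it. Choosing a deterministic policy and one pair shows that there are at most $m^n\cdot nm$ vertices.

**(c)** We need the following fact. Let $f$ be a real linear functional on $\mathbb R^N$, and let $X\subset\mathbb Z^N$ consist of vectors of $\ell_1$-norm at most $B$. Then the logarithms of the nonzero values of $|f|$ on $X$ lie in at most $N$ intervals of width $\log(NB^N)$.

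To prove it, sort $X$ by increasing $|f|$, and keep each vector that is independent of its predecessors. Any $x$ with $f(x)\ne0$ is a combination of the kept vectors $x_1,\dots,x_j$ that do not come after it. By Cramer's rule, the coefficients have absolute value at most $B^N$. Thus $|f(x_j)|\le|f(x)|\le NB^N|f(x_j)|$.

For a deterministic policy, $d^\pi$ is proportional to $(q\rho)^\top\mathrm{adj}(qI-q\gamma T_\pi)$. So $\mu^\pi=u/|u|$ for a nonnegative integer vector $u$ with coordinate sum $|u|\le n(2q)^n$. Extend $\Delta$ and $c=J_C-h_C$ to linear functionals by multiplying their constant terms by $|u|$.

Each vertex of the safe polytope either is deterministic or is the point where an edge between two deterministic policies meets $c=0$. Its gap is accordingly

$$\frac{\Delta(u)}{|u|}\qquad\text{or}\qquad\frac{c(u')\Delta(u)-c(u)\Delta(u')}{c(u')|u|-c(u)|u'|}.$$

Each numerator and denominator is a fixed linear functional of $u$ or of $u\otimes u'$. Apply the fact with $N\le(nm)^2$ and $\log B=O(n\log q)$. The logarithms of the positive gaps then lie in $O((nm)^4)$ intervals of width $O((nm)^3\log q)$. Lemma 4.2 completes the proof. ∎

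## D. Proof of Exponential Length in Theorem 5.2

A *circuit* with inputs $y,z\ge0$ is a sequence of gates

$$G_i=\min_a\Big(\alpha_{ia}y+\beta_{ia}z+\sum_{j<i}\omega_{iaj}G_j\Big),$$

with nonnegative coefficients and at most $m$ terms in each minimum. Every gate is continuous and positively homogeneous in $(y,z)$.

**Lemma D.1 (Crossing Staircases).** *Let $\Gamma=5m^k$. There are a circuit with $4k+2$ gates, two of its gates $U_0,U_1$, and points $0<x_1<\dots<x_{2m^k}$ such that*

$$0<U_0,U_1\le\Gamma z\quad(y\ge0,\ z>0),\qquad(-1)^j(U_0-U_1)(x_j,1)>\tfrac54 .\tag{9}$$

*Proof.* For $k=0$, take $U_0=\min(y+z,5z)$, $U_1=3z$, $x_1=1/2$ and $x_2=4$.

Given the circuit for $k$, take $\Lambda$ large and define

$$Y=\min_{0\le b<m}\big(\Lambda^{2b-1}z+\Lambda^{-2b}y\big),\qquad Z=\min_{0\le b<m}\big(\Lambda^{2b}z+\mathbf 1_{b<m-1}\Lambda^{-2b-1}y\big).$$

Feed $(Y,Z)$ into the old circuit. For each $U\in\{U_0,U_1\}$, add the gate

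$$U'=\min_{0\le b<m}\big(b\Gamma z+\Lambda^{-2b}U(Y,Z)\big).$$

This uses four new gates. For $z>0$ we have $0<Z\le\Lambda^{2(m-1)}z$. So $U'>0$, and the term $b=m-1$ gives $U'\le m\Gamma z$.

Now evaluate at $(y,z)=(\Lambda^{4l}x_j,1)$, where $0\le l<m$, and let $\Lambda\to\infty$. In both $\Lambda^{-2l}Y$ and $\Lambda^{-2l}Z$, every term with $b\ne l$ diverges. The terms with $b=l$ give $\Lambda^{-2l}(Y,Z)\to(x_j,1)$. By homogeneity, term $b$ of $U'$ equals

$$b\Gamma+\Lambda^{2(l-b)}\big(U(x_j,1)+o(1)\big).$$

This diverges for $b<l$, and it is at least $(l+1)\Gamma$ for $b>l$. Since $U(x_j,1)\le\Gamma$,

$$U'(\Lambda^{4l}x_j,1)\to l\Gamma+U(x_j,1).$$

The term $l\Gamma$ cancels in $U_0'-U_1'$, so the strict inequalities in (9) persist for large $\Lambda$. The new points form $m$ consecutive copies of the old list. That list has even length, so the signs still alternate. ∎

**The MDP.** Append the gate $G_r=\min(U_0,U_1)$, where $r=4k+3$. Create a state for each gate and an action for each of its terms. Set

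$$R(i,a)=-\theta^{i-r}\alpha_{ia},\qquad C(i,a)=\theta^{i-r}\beta_{ia},\qquad T(j|i,a)=\theta^{i-j}\omega_{iaj}/\gamma\quad(j<i).$$

Choose $\theta\in(0,1)$ so small that these probabilities sum to at most one and $\theta r\log m\le1/8$. The remaining probability goes to an absorbing state $o$, which has one action and zero reward and cost.

Add a state $f$ with two actions that both lead to $o$. Their rewards are zero, and their costs are $0$ and $1$. Finally, set

$$p=\frac1{10\Gamma}\le0.02,\qquad\rho(r)=p,\qquad\rho(f)=1-p,\qquad h_C=\frac{1-\gamma}4 .$$

There are $4k+5$ states. The discounted probability of entering a gate below $r$ is at most $\theta$. So every policy has $J_D\le\log2+\theta r\log m<1$.

**Step 1: the values follow the circuit.** Fix $\eta,\nu\ge0$. With $v$ as in Section A, put $\ell=-v$ and $Q=-\eta R+\nu C+\gamma T\ell$. Since the baseline is uniform,

$$\min_aQ(i,a)\le\ell(i)\le\min_aQ(i,a)+\log m.$$

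Induction on $i$ gives $0\le\ell(i)-\theta^{i-r}G_i(\eta,\nu)\le i\log m$. The two actions at $r$ therefore satisfy

$$0\le Q(r,a)-U_a(\eta,\nu)\le\tfrac18,\qquad a\in\{0,1\}.\tag{10}$$

**Step 2: the multiplier stays in $(1,2)$.** The value $\ell(r)$ is the expected discounted sum, from $r$ under $\pi_{\eta,\nu}$, of three nonnegative terms: $-\eta R$, $\nu C$ and the KL divergence from $\pi_B$. Moreover, $\ell(r)\le\max_aQ(r,a)\le\Gamma\nu+1/8$. So at $\nu=2$ the discounted cost from $r$ is at most $\Gamma+1/16$.

At $f$, the costly action has probability $1/(1+e^\nu)$. For every $\eta\ge0$, it follows that

$$\frac{J_C(\pi_{\eta,1})}{1-\gamma}\ge\frac{1-p}{1+e}>\frac14,\qquad\frac{J_C(\pi_{\eta,2})}{1-\gamma}\le\frac1{1+e^2}+p\Big(\Gamma+\frac1{16}\Big)<\frac14.\tag{11}$$

Hence Assumption (1.2) holds, and $1<\nu(\eta)<2$.

**Step 3: the policy oscillates.** The ratio $\eta/\nu(\eta)$ is continuous and runs from $0$ to $\infty$. Let $\eta_j$ be the first point at which it equals $x_j$. By (9), (10) and homogeneity,

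$$(-1)^j\log\frac{\pi_{\eta_j}(1|r)}{\pi_{\eta_j}(0|r)}>\frac54-\frac18>\log3.$$

This proves (a).

Every policy has $d^\pi(r)=(1-\gamma)p$. So the speed is at least $2\sqrt{(1-\gamma)p}\,|\partial_t\pi(1|r)|$. Each of the $2m^k-1\ge m^k$ passages between consecutive $\eta_j$ thus has length at least $\sqrt{(1-\gamma)p}$. Since $p=1/(50m^k)$, this proves (b).

**Step 4: making the multiplier monotone.** Differentiating $J_C=h_C$ gives $\nu'=\langle A_R,A_C\rangle/\|A_C\|^2$. The numerator is bounded. Since $1<\nu<2$, the state $f$ alone bounds the denominator away from zero. So $|\nu'|\le\lambda$ for some finite $\lambda$.

Replace $R$ by $R+\lambda C$. By (4), the policies $\pi_\eta$ do not change. Their multiplier becomes $\nu(\eta)+\lambda\eta$, which is positive and nondecreasing. For the new problem, the equation $(\log\pi)'=A_R-\nu'A_C$ is exactly (3). This proves (c).

**A safe baseline.** Omit Step 4, and move initial mass $p$ from $f$ to a new state. Its two actions lead to $o$ and have $(R,C)=(0,0)$ and $(-B',-B)$. Choose $B$ so large that the uniform policy is safe.

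As $B'\to\infty$, this state's contribution to $J_C(\pi_{\eta,\nu})$ vanishes uniformly for $\eta\ge x_1$ and $\nu\in[1,2]$. Since $0.96/(1+e)>1/4$, both comparisons with $1/4$ in (11) persist for $\eta\ge x_1$. Step 3 then applies on that range. ∎

## E. Proof of Long Horizons in Proposition 5.3

Start from the MDP of Section D before Step 4, and drop the constraint. Choose $\theta$ so that also $\sum_j\theta^{i-j}\omega_{iaj}\le1/2$. Keep the gate rewards and the gate-to-gate transitions, and make three changes.

- Pair $(i,a)$ moves to $o$ with probability $(1-\gamma)C(i,a)/\gamma$. The remaining probability restarts from $\rho$. This is valid when $\gamma$ is close to one.
- State $f$ has one action, which has zero reward and restarts from $\rho$.
- The absorbing state $o$ has two actions, with rewards $0$ and $-B$.

Let $\kappa=-\log\frac{1+e^{-\eta B}}2\le\log2$, and choose $B$ so that $\kappa\ge0.68$ for $\eta\ge x_1/2$. With $\ell=-v$, define

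$$\phi=(1-\gamma)\langle\rho,\ell\rangle\ge0,\qquad\tilde\ell=\ell-\langle\rho,\ell\rangle,\qquad z=\kappa-\phi.$$

Then $\tilde\ell(o)=z/(1-\gamma)$ and $\tilde\ell(f)=-\phi$. At the gates, $\tilde\ell$ obeys the recursion of Step 1, with $z$ in place of $\nu$ and an extra additive term $-\phi$. Let $\tilde Q$ denote its action values.

Since $z\le\log2$ and $\phi\ge0$, the same induction gives $\tilde Q(r,a)\le\Gamma\log2+1/8$. The identity $\langle\rho,\tilde\ell\rangle=0$ now yields $\phi\le p(\Gamma\log2+1/8)<0.08$. For $\eta\ge x_1/2$, we thus have $z\in[0.6,0.7]$. The induction then also gives $|\tilde Q(r,a)-U_a(\eta,z)|\le1/8$.

As in Step 3, the log-odds at $r$ alternate in sign at $2m^k$ points. Their magnitude there is at least $0.6\cdot\frac54-\frac14=\frac12$. So each passage changes $\pi(1|r)$ by at least $0.24$.

It remains to bound $d(r)$. The number $\phi=J_D-\eta J_R$ is a sum of nonnegative contributions from the states, and $o$ contributes $\kappa\,d(o)$. So $d(o)\le0.12$. Also $d(r)+d(f)=d(r)/p$, and the other gates have total mass at most $\theta r\,d(r)\le d(r)$. Hence $d(r)\ge0.8p$, and

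$$\mathrm{Len}\ge0.48\,m^k\sqrt{0.8p}\ge m^{k/2}/20.\qquad∎$$

## F. Proof of the Number of Steps in Theorem 5.4

**(a)** For $h<h'$, (1) gives $D(\pi[h']\|\pi[h])\le h'-h$. So increments of at most $\delta$ form a $\delta$-schedule.

For reruns, let $\pi^*=\pi[h_{\max}]$. By (1), $D(\pi^*\|\pi^0)\le h_{\max}$. Suppose that $\pi^i$ has full support and $\pi^{i+1}$ is not optimal. Apply Lemma 4.1 with baseline $\pi^i$. Then $\pi^{i+1}$ is the point of that path at radius $\delta$, and it has full support. Equation (1) gives $D(\pi^*\|\pi^{i+1})\le D(\pi^*\|\pi^i)-\delta$. This can happen at most $h_{\max}/\delta$ times.

**Reruns follow the path in (b) and (c).** In both settings $\nu$ is nondecreasing; for (c) we use the instance from Step 4 of Section D. Let $\eta\le\eta'$. Subtracting the two versions of (1) gives

$$(\eta'-\eta)J_R(\pi)-D(\pi\|\pi_\eta)=\text{const}-D(\pi\|\pi_{\eta'})+\big(\nu(\eta')-\nu(\eta)\big)\big(J_C(\pi)-h_C\big).$$

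The last two terms are nonpositive on safe policies and vanish at $\pi_{\eta'}$. So the adaptation path with baseline $\pi_\eta$ is the tail of the original path. Reruns therefore produce a $\delta$-schedule, and $K_{\rm sch}\le K_{\rm re}$.

In both settings, the last term of (1) also vanishes along the path. With (2), this gives

$$D(\pi_{\eta'}\|\pi_\eta)=\int_\eta^{\eta'}\Big(1-\frac\eta u\Big)\,dh(u),\qquad0\le\eta<\eta'\le\infty.\tag{12}$$

**(b)** It suffices to bound $K_{\rm re}$. Take the gap set from Section C(a), with $M=nm$ and $H=1/(1-\gamma)$. Let $E$ be as in Section B, and put $w=2\log(5H^2L^2/\delta)$.

Each rerun before the last covers an interval $I$ of $t$. If $h$ rises by $u_I$ on it, then (12) gives $\delta\le u_I\min(1,|I|)$. By (8), $I$ must meet the open $w$-neighborhood of $E$.

At most $2M$ of these intervals contain an endpoint of that neighborhood in their interior. The other intervals, say $K'$ of them, lie in its closure. Therefore

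$$K'\sqrt\delta\le\sum_I\sqrt{|I|\,u_I}\le\sqrt{3wMh_{\max}}.$$

Since $K_{\rm re}\le2M+1+K'$, this proves (b).

**(c)** It suffices to bound $K_{\rm sch}$. Take $m=2$ and $\gamma=1/2$, and let $k$ be the largest integer with $2^k<1/(200\delta)$. Pinsker's inequality at state $r$ gives

$$D(\pi_{\eta_{j+1}}\|\pi_{\eta_j})\ge\frac{(1-\gamma)p}2=\frac1{200\cdot2^k}>\delta.$$

The right side of (12) cannot decrease when $[\eta,\eta']$ is enlarged. So no interval $[h^i,h^{i+1}]$ of a $\delta$-schedule contains two of the $2^{k+1}$ radii $h(\eta_j)$. Hence $K_{\rm sch}\ge2^{k+1}\ge1/(200\delta)$. ∎
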